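# Image-on-Scalar Regression via Neural Networks with Confounded Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Sripada and Kang showed that a neural network fitted to $M$ images of $V$ voxels estimates the main effects with effective sample size $MV$. A bound of this kind requires the individual effects to be essentially orthogonal to the covariates. We extend it to individual effects that are confounded with the covariates and have arbitrary size and roughness. The subjects form $2k+1$ groups, of which up to $k$ may be confounded at each voxel. The confounded groups are unknown and may change from voxel to voxel. We replace the squared loss by a polynomial comparison of degree $2k+2$, and prove estimation and selection bounds for every architecture. For main effects of smoothness $s>K/2$ in dimension $K$, the optimal mean squared error is $(M^{2k+1}V)^{-2s/\{(4k+2)s+K\}}$. This order is exact when the confounding is comparable to the standard error of a group, and it is exact up to logarithms when the confounding is unbounded. The case $k=0$ is the earlier setting.

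## 1 Introduction

Imaging studies often ask how brain activity at each location depends on age, diagnosis or cognitive ability. Image-on-scalar regression answers this question by splitting each image into covariate effects, an individual effect and noise. Subjects are expensive and voxels are plentiful, so it matters whether resolution can substitute for recruitment.

Zhang, Li, Sripada and Kang [21] gave a positive answer. Their Theorem 1 bounds the mean squared error (MSE) of a network estimator by the training error of the same architecture at sample size $MV$. The individual effects limit the scope of this answer. Least squares targets $\beta^*+(X^\top X)^{-1}X^\top\alpha^*$, where $\beta^*$ is the main effect and $\alpha^*$ collects the individual effects. The second term does not shrink with $V$, so it must be made negligible by assumption. Lesions, motion artifacts and site effects can all violate that assumption. Some restriction is unavoidable, because $(\beta^*+h,\alpha^*-Xh)$ generates the same data for every $h$.

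**Main contribution.** We require only that, at each voxel, a majority of $2k+1$ groups of subjects be unconfounded. This holds, for example, if at most $k$ subjects have a nonzero individual effect at any one voxel. Under this condition least squares can be inconsistent for fixed $M$, and so can its median-based variants. We construct an estimator that converges polynomially in $V$, without modeling the individual effects or knowing the noise distribution. Its error bound holds for any architecture and gives the $MV$ bound when $k=0$. The probability of a large sign error is bounded by every power of the estimation bound, whereas [21] obtains the first power. A matching lower bound shows that the new exponents of both $M$ and $V$ are optimal, even for Gaussian noise of known variance.

## 2 Related work

Spatially varying coefficient models with jumps were developed in [23]. The closest work to ours is [21] and its journal version [22], which treats deep networks and assumes piecewise smooth individual effects. For centered random individual effects and random locations, the optimal rate is $M^{-1}+(MV)^{-2s/(2s+K)}$ up to logarithms [19], which does not vanish for fixed $M$. In ordinary regression, ReLU networks attain the minimax rate without logarithmic factors [12]. Robust network estimators for functional data are studied in [17]. None of these results gives consistency for fixed $M$ under rough, confounded individual effects.

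Identification by a valid majority is familiar from instrumental variables [7], where products of centered variables have also been used to build moment conditions that survive invalid instruments [15]. If a constant fraction of Gaussian observations is shifted arbitrarily, their common center can be estimated only at a logarithmic rate [8]. Our polynomial rate comes from limiting the number of shifts at each voxel. Its exponent $4k+2$ also occurs for mixtures with $k+1$ components [6, 18], although our shifts may all be different.

Our tools have established sources. Estimation by pairwise comparisons follows [1, 2, 10]. Multilinear extensions are standard in Boolean analysis [13], and lower bounds by moment matching follow [9, 18]. To our knowledge, the comparison (3), the moment-matching statement in Lemma 2 and the rates for $k\ge1$ are new.

## 3 Method

### 3.1 Image-on-scalar regression

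We observe

$$y_m(d_v)=x_m^\top\beta^*(d_v)+\alpha_m^*(d_v)+\epsilon_m^*(d_v),\qquad m\le M,\quad v\le V.\tag{1}$$

The voxels $d_v\in[0,1]^K$, the covariates $x_m\in\mathbb R^Q$ and the functions $\beta^*,\alpha_m^*$ are fixed. The errors are independent and satisfy $E\exp\{\lambda\epsilon_m^*(d_v)\}\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$. Their distributions and variances may depend on both $m$ and $v$.

Fix a covariate $q$ and write $\beta=\beta_q^*$. Divide the subjects into $n=2k+1$ groups whose design matrices $X_1,\dots,X_n$ have full column rank. The least squares estimate of $\beta(d_v)$ from group $j$ alone is

$$z_{jv}=\beta(d_v)+b_{jv}+\epsilon_{jv}.$$

Here $b_{jv}$ is the $q$th entry of $(X_j^\top X_j)^{-1}X_j^\top$ applied to the individual effects of group $j$ at $d_v$. The $\epsilon_{jv}$ are independent and sub-Gaussian with variance parameter

$$\tau^2=\sigma^2\max_j\{(X_j^\top X_j)^{-1}\}_{qq}.$$

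For balanced, well-conditioned groups, $\tau^2$ has order $1/M$.

Let $a_v$ be the median of $|b_{1v}|,\dots,|b_{nv}|$. Let $A\in[0,\infty]$ bound the $k$ largest of these numbers at every voxel, with $A=0$ if $k=0$. The *majority condition* is

$$a_v=0\quad\text{for every }v.\tag{2}$$

For $k=0$ it follows from $X^\top\alpha^*=0$. Theorem 1 does not assume (2), and it quantifies the cost of departures from it.

One cannot tolerate $k$ confounded groups out of only $2k$. Take $\beta=0$ with $\alpha_m^*=x_{mq}h$ in the first $k$ groups, or take $\beta=h$ with $\alpha_m^*=-x_{mq}h$ in the last $k$. The data have the same distribution.

### 3.2 Neural network-based estimation by majority comparison

Let $\mathcal F$ be a nonempty family of networks with uniformly bounded outputs at the voxels. Depth, width, activation and weight constraints are arbitrary. We write $f_v=f(d_v)$ and $\langle h\rangle=V^{-1}\sum_vh_v$.

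**Estimation.** Let $\mathrm{Maj}:\mathbb R^n\to\mathbb R$ be the multilinear polynomial that equals the majority sign on $\{-1,1\}^n$. Choose a truncation level $t\in[\tau(1+\log V),\infty]$, finite if $A=\infty$. To compare $f,g\in\mathcal F$, let $\tilde z_{jv}$ be the projection of $z_{jv}$ onto $[\min(f_v,g_v)-t,\ \max(f_v,g_v)+t]$. Define

$$T_v(f,g)=(g_v-f_v)^{2k+2}\,\mathrm{Maj}\left\{\left(\frac{2\tilde z_{jv}-f_v-g_v}{g_v-f_v}\right)_{j\le n}\right\},\tag{3}$$

with $T_v=0$ if $f_v=g_v$, and let $T(f,g)=V^{-1}\sum_vT_v(f,g)$. Since $\mathrm{Maj}$ is odd, $T(f,g)=-T(g,f)$. The estimator is any measurable $\hat\beta\in\mathcal F$ such that

$$\sup_{g\in\mathcal F}T(\hat\beta,g)\le\inf_{f\in\mathcal F}\sup_{g\in\mathcal F}T(f,g)+\tau^{2k+2}/V.\tag{4}$$

An expansion explains this choice. Let $e_i$ be the $i$th elementary symmetric polynomial. Inclusion–exclusion [5, Section IV.5] gives

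$$\mathrm{Maj}(2x-\mathbf 1)=-1+\sum_{i=k+1}^nc_ie_i(x),\qquad c_i=2(-1)^{i-k-1}\binom{i-1}{k}.$$

The identity holds on $\{0,1\}^n$, and hence everywhere by multilinearity. With $\Delta_v=g_v-f_v$, we obtain

$$T_v(f,g)=-\Delta_v^{2k+2}+H(\tilde z_v-f_v\mathbf 1,\Delta_v),\qquad H(w,\Delta)=\sum_{i=k+1}^nc_ie_i(w)\Delta^{2k+2-i}.\tag{5}$$

Every monomial of $H$ involves at least $k+1$ groups. Under (2), one of them is unconfounded. For $t=\infty$, independence therefore gives

$$E\,T_v(\beta,g)=-(g_v-\beta_v)^{2k+2},$$

whatever the individual effects in the remaining groups.

**Algorithm.** The criterion is an average over voxels and is piecewise polynomial in the network outputs. Voxel mini-batches can thus be used as in [21], with descent in $f$ and ascent in $g$. Our theory concerns a solution of (4). We do not prove that a gradient method finds one.

**Selection.** For a threshold $\rho>0$, the selected map is $\hat\beta^\rho=\hat\beta\,I(|\hat\beta|>\rho)$.

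### 3.3 Theoretical Properties

Theorem 1 bounds all moments of the estimation error for an arbitrary network family. Theorem 2 deduces the selection bound. Theorem 3 determines the minimax rate, and Corollary 4 treats one-hidden-layer networks. The proofs are in the Supplementary Materials.

**Definition 1.** Let $\mathcal N(\varepsilon)$ be the supremum of the $L_2(P)$ covering numbers of $\mathcal F$ at radius $\varepsilon$, over probability measures $P$ on the voxels. Put

$$J(\delta)=\int_0^\delta\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon.$$

Define $\psi_k(\mathcal F,N)=\delta^2$, where $\delta>0$ solves $\sqrt N\,\delta^{2k+2}=J(\delta)$.

The solution is unique because $J(\delta)/\delta$ is nonincreasing. The quantity $\psi_0(\mathcal F,N)$ is the usual entropy bound for least squares training on $N$ observations.

**Theorem 1.** *Let $\nu=\tau+\min(A,t)$, $N=V/\nu^{4k+2}$ and $\eta_v(f)=|f_v-\beta_v|+a_v$. Set*

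$$\mathcal E=\psi_k(\mathcal F,N)+\inf_{f\in\mathcal F}\left\langle\eta(f)^2\{\nu+\eta(f)\}^{2k}\right\rangle^{1/(k+1)}.$$

*For every $p\ge1$ there is a constant $C$, depending only on $k$ and $p$, such that*

$$E\left\langle(\hat\beta-\beta)^2\right\rangle^p\le C\,\mathcal E^p.$$

**Remark.** If $k=0$ and $t=\infty$, then $T_v(f,g)=(z_{1v}-f_v)^2-(z_{1v}-g_v)^2$, and (4) is least squares. When $X^\top\alpha^*=0$, the bound is the approximation error plus $\psi_0$ at a sample size of order $MV$. This is the conclusion of [21, Theorem 1], with regularization expressed through $\mathcal F$ and training error expressed through entropy.

For general $k$, the effective sample size $N$ has order $M^{2k+1}V$ when $A\lesssim\tau\asymp M^{-1/2}$. Monotonicity of $J(\delta)/\delta$ also gives $\psi_k\le\psi_0^{1/(2k+1)}$ whenever $\psi_0\le1$. Consider fixed $M$, $A$ and output bounds. Any sequence of architectures whose least squares bound tends to zero without confounding then gives a consistent estimator under (2).

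**Theorem 2.** *Let $\pi_\rho=\langle I(0<|\beta|\le2\rho)\rangle$. For all $\rho,\delta>0$ and $p\ge1$,*

$$\Pr\left\{\left\langle I(\operatorname{sign}\hat\beta^\rho\ne\operatorname{sign}\beta)\right\rangle\ge\pi_\rho+\delta\right\}\le C\left(\frac{\mathcal E}{\delta\rho^2}\right)^p,$$

*where $C$ depends only on $k$ and $p$.*

If the nonzero effects exceed $2\rho$ in absolute value, then $\pi_\rho=0$.

We next show that the exponents are optimal. Let $\mathcal H^s$ be the unit Hölder ball on $[0,1]^K$. Its members have derivatives of order less than $s$ bounded by one, and derivatives of order $\lceil s\rceil-1$ that are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Write

$$r_k=(M^{2k+1}V)^{-2s/\{(4k+2)s+K\}}.$$

**Theorem 3.** *Let $k\ge1$, $s>K/2$, $\sigma=1$ and $V\ge M$. Suppose the voxels are the cell centers of a regular cubic grid. Suppose also that each $X_j^\top X_j$ has smallest eigenvalue at least $c_0M$, and that $\sum_mx_{mq}^2\le M/c_0$. Let $\mathcal R$ be the minimax value of $E\langle(\hat\beta-\beta)^2\rangle$, over all estimators, for models (1) satisfying $\beta\in\mathcal H^s$, (2) and $\max_{j,v}|b_{jv}|\le A$. For every $A\in[0,\infty]$,*

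$$c\{r_0+\min(A^2,r_k)\}\le\mathcal R\le C\{r_0+\min(A^2,\Lambda r_k)\},\qquad\Lambda=\min\{1+MA^2,\log^2(eV)\}.$$

*The constants depend only on $k,s,K,c_0$. The lower bound holds with standard Gaussian errors. The upper bound is attained by (4), or by its $k=0$ version on one group, using logistic networks of Hölder norm at most two.*

The two bounds agree up to constants when $A\lesssim M^{-1/2}$, which includes fixed $M$ and $A$. As the resolution increases, the risk first follows the classical rate $r_0$ and then levels off at $A^2$. The least squares bound stops there, but the optimal risk falls again once $r_k<A^2$.

**Remark.** The upper bound also holds for sharp-edged effects $\sum_{l\le L}h_lI_{\Omega_l}$, where $L$ is fixed, $h_l\in\mathcal H^s$, and each $\Omega_l$ is a polytope with at most $L$ faces. For fixed $M$, the lower bound also holds when at most $k$ *subjects* have a nonzero individual effect at each voxel.

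**Corollary 4.** *Let $\mathcal F_R$ consist of the one-hidden-layer networks with $R$ logistic units whose output weights, including the bias, have $\ell_1$ norm at most $B$. Suppose (2) holds, $N\ge2$, and the voxel values of $\beta$ lie in the closure of $\bigcup_R\mathcal F_R$. Then Theorems 1 and 2 hold for $\mathcal F=\mathcal F_R$ with*

$$\mathcal E\le C\left[\frac1R+\left(\frac{\nu^{2k}}R\right)^{\frac1{k+1}}+\min\left\{\left(\frac{R\log N}N\right)^{\frac1{2k+1}},\ N^{-\frac{K+1}{(2k+1)(K+1)+K}}\right\}\right],$$

*where $C$ depends only on $k,K,B$.*

The assumption on $\beta$ covers Barron's Fourier class [3]. For $k=0$, the first entry of the minimum gives the bound $1/R+R\log(MV)/(MV)$ of [21, Corollary 4]. The second entry gives a faster rate for wide networks. Improvements of that type are known when $k=0$ [4, 20].

## 4 Example

Take three subjects with $x_m=1$, standard normal errors and a constant main effect. At each voxel one subject has individual effect $1$, and the affected subject cycles through the three.

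The least squares constant converges to $\beta+1/3$. So does the median of the three constants fitted to separate subjects. The average of the voxelwise medians converges to $\beta+E\operatorname{med}(\epsilon_1,\epsilon_2,\epsilon_3+1)$, which exceeds $\beta$. All three procedures are inconsistent.

With $u_j=z_{jv}-f_v$, $\Delta=g_v-f_v$ and $t=\infty$, our comparison is

$$T_v=-\Delta^4+2(u_1u_2+u_1u_3+u_2u_3)\Delta^2-4u_1u_2u_3\Delta.$$

Over a bounded interval of constants containing $\beta$, Theorem 1 gives MSE $O\{(\log V/V)^{1/3}\}$. For a three-dimensional image with $\beta\in\mathcal H^2$, and at most one subject carrying a bounded individual effect at each voxel, Theorem 3 gives the exact minimax order $V^{-4/15}$.

## 5 Discussion

Resolution can substitute for subjects even when the individual effects are confounded and have no spatial regularity. A clean majority at each voxel suffices, and its cost is an explicit change in the exponent.

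Several questions remain. Theorem 1 applies to rough main effects, but we prove optimality only for $s>K/2$. The value of $k$ must be supplied. Smoothness of the individual effects could permit faster rates. Finally, independence between groups is essential to the cancellation in (5).

## Broader Impact

The results may help multi-site studies in which different sites are unreliable in different brain regions. They do not protect against a bias shared by most groups. The method has not been evaluated on imaging data, and it would need such evaluation before clinical use.

## Supplementary Materials

We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable and set $\kappa=1/48$. Constants may change from line to line. All processes below are continuous on a subset of $\mathbb R^V$, so their suprema are measurable.

### A. Proof of Theorem 1

**Lemma 1.** *Suppose $|w_j|\le x$ for $k+1$ indices, and $|w_j|\le\nu+x+|\Delta|$ for the others. Then*

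$$|H(w,\Delta)|\le\kappa\Delta^{2k+2}+Cx^2(\nu+x)^{2k}.$$

*Proof.* Put $y=x+|\Delta|$. Each monomial of $H$ has $2k+2$ factors. At least one is among the $k+1$ small coordinates. At most $k$ are among the other coordinates, which are bounded by $\nu+y$. The remaining factors are bounded by $y$. Hence

$$|H|\le Cxy^{k+1}(\nu+y)^k\le C(x\nu^ky^{k+1}+xy^{2k+1}).$$

For any $\kappa'>0$, Young's inequality bounds this by $\kappa'y^{2k+2}+C_{\kappa'}(x^2\nu^{2k}+x^{2k+2})$. Finally, $y^{2k+2}\le2^{2k+1}(x^{2k+2}+\Delta^{2k+2})$. ∎

Fix $f\in\mathcal F$. Write $\eta_v=\eta_v(f)$, $D(g)=\langle(g-f)^{2k+2}\rangle$ and $\delta^2=\psi_k(\mathcal F,N)$. Since $J(\delta)\ge\delta$, we have $\delta^{2k+1}\ge\nu^{2k+1}/\sqrt V$, and so

$$\delta^{2k+2}\ge\nu^{2k+2}/V.\tag{6}$$

**Step 1: a basic inequality.** Let $Z=\sup_g\{T(f,g)+D(g)/2\}$. Antisymmetry, (4) and (6) give

$$D(\hat\beta)/2\le Z+T(\hat\beta,f)\le2Z+\delta^{2k+2}.\tag{7}$$

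**Step 2: removing the confounding.** At voxel $v$, call the $k+1$ groups with the smallest $|b_{jv}|$ clean, breaking ties in a fixed way. Put $u_j=z_{jv}-f_v$ and $L_v=\eta_v+\max_j|\epsilon_{jv}|$.

For real $\Delta$, let $\tilde u_j(\Delta)$ be the projection of $u_j$ onto $[\min(0,\Delta)-t,\max(0,\Delta)+t]$. It is 1-Lipschitz in $\Delta$, and $|\tilde u_j|\le\min(|u_j|,t+|\Delta|)$. Let $\bar u_j=u_j$ for clean groups and $\bar u_j=\tilde u_j$ otherwise. Define

$$\tilde h_v(\Delta)=H(\tilde u(\Delta),\Delta),\qquad h_v(\Delta)=H(\bar u(\Delta),\Delta).$$

Lemma 1 applies to both with $x=L_v$:

$$\max\{|\tilde h_v(\Delta)|,|h_v(\Delta)|\}\le\kappa\Delta^{2k+2}+CL_v^2(\nu+L_v)^{2k}.\tag{8}$$

The coordinates of $\bar u(\Delta)$ are independent and $H$ is multilinear in them. Thus $Eh_v(\Delta)=H(E\bar u(\Delta),\Delta)$. The clean coordinates have means at most $\eta_v$ in absolute value. The other means are bounded by $\min(A+\eta_v+\tau,\ t+|\Delta|)\le\nu+\eta_v+|\Delta|$. Lemma 1 with $x=\eta_v$ gives

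$$|Eh_v(\Delta)|\le\kappa\Delta^{2k+2}+C\eta_v^2(\nu+\eta_v)^{2k}.\tag{9}$$

Let $\mathcal I=\{v:\eta_v\le\tau\}$. For $v\in\mathcal I$, the functions $h_v$ and $\tilde h_v$ coincide outside the event $B_v=\{\max_j|\epsilon_{jv}|>\tau\log V\}$. Put

$$U(g)=V^{-1}\sum_{v\in\mathcal I}\{h_v(\Delta_v)-Eh_v(\Delta_v)\},\qquad\Delta_v=g_v-f_v.$$

By (5), (8) and (9), simultaneously for all $g$,

$$T(f,g)\le-(1-3\kappa)D(g)+U(g)+C\Gamma,$$

where

$$\Gamma=\langle\eta^2(\nu+\eta)^{2k}\rangle+V^{-1}\sum_vL_v^2(\nu+L_v)^{2k}\,I(v\notin\mathcal I\text{ or }B_v).$$

For $v\notin\mathcal I$, every $L_p$ norm of $L_v$ is at most $C_p\eta_v$. For $v\in\mathcal I$, it is at most $C_p\tau$, and $\Pr(B_v)\le2n\exp(-\log^2V/2)\le C_pV^{-2p}$. Minkowski's inequality, Cauchy–Schwarz and (6) yield

$$\|\Gamma\|_p\le C\{\langle\eta^2(\nu+\eta)^{2k}\rangle+\delta^{2k+2}\}.\tag{10}$$

Since $3\kappa\le1/4$, we also have

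$$Z\le C\Gamma+S,\qquad S=\sup_g\{U(g)-D(g)/4\}\ge0.\tag{11}$$

**Step 3: chaining.** We use Dudley's bound in the following form [16, Section 2.2]. Suppose a process has sub-Gaussian increments for a semimetric $d$, and vanishes at a point within distance $x$ of every index. Then the $L_p$ norm of its absolute supremum is at most $C_p\int_0^x\sqrt{1+\log\mathcal N_d(\varepsilon)}\,d\varepsilon$, where $\mathcal N_d$ is the covering number.

We construct a process $\bar U$ such that, for every $p\ge1$ and $x>0$,

$$\|S\|_p\le\Big\|\sup_g\{\bar U(g)-D(g)/8\}\Big\|_p,\qquad\Big\|\sup_{D(g)\le x^{2k+2}}|\bar U(g)|\Big\|_p\le\frac{C_pJ(x)}{\sqrt N}.\tag{12}$$

If $k=0$, then $U(g)=2V^{-1}\sum_{v\in\mathcal I}\epsilon_{1v}\Delta_v$. Dudley's bound gives (12) with $\bar U=U$.

Suppose $k\ge1$. Let primes denote an independent copy of the noise, let $G_v=h_v-h_v'$, and let $\xi_v$ be independent uniform signs. Jensen's inequality and symmetry give

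$$\|S\|_p\le\Big\|\sup_g\Big\{V^{-1}\sum_{v\in\mathcal I}\xi_vG_v(\Delta_v)-D(g)/4\Big\}\Big\|_p.$$

Set $R_v=C_1(\nu+L_v+L_v')$. By (8), a sufficiently large $C_1=C_1(k)\ge1$ ensures that $|G_v(\Delta)|\le3\kappa\Delta^{2k+2}$ for $|\Delta|\ge R_v$. Let $\bar\Delta_v$ be the projection of $\Delta_v$ onto $[-R_v,R_v]$. Then

$$|G_v(\Delta_v)-G_v(\bar\Delta_v)|\le6\kappa\Delta_v^{2k+2}=\Delta_v^{2k+2}/8.$$

The first part of (12) therefore holds for $\bar U(g)=V^{-1}\sum_{v\in\mathcal I}\xi_vG_v(\bar\Delta_v)$.

The polynomial $H$ is homogeneous of degree $2k+2$. For $|\Delta|\le R_v$, its arguments are bounded by $2R_v$ and are 1-Lipschitz in $\Delta$. Hence $G_v$ has Lipschitz constant $w_v=CR_v^{2k+1}$ on this interval, and $G_v(0)=0$. Set $w_v=0$ outside $\mathcal I$. Conditionally on the two noise arrays, $\bar U$ has sub-Gaussian increments for

$$d(g,g')^2=V^{-1}\langle w^2(g-g')^2\rangle.$$

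Let $W=\langle w^4\rangle^{1/4}$. Applying Definition 1 to the measure proportional to $w_v^2$ shows that $\mathcal N(\varepsilon)$ balls of $d$-radius $W\varepsilon/\sqrt V$ cover $\mathcal F$. If $D(g)\le x^{2k+2}$, then Cauchy–Schwarz and $2k+2\ge4$ give $d(g,f)\le Wx/\sqrt V$. The conditional Dudley bound is thus $C_pWJ(x)/\sqrt V$. Since $\|W\|_p\le C_p\nu^{2k+1}$, the second part of (12) follows.

**Step 4: peeling.** Let $Y_i$ be the supremum of $|\bar U(g)|$ over $D(g)\le(2^i\delta)^{2k+2}$. Since $J(2^i\delta)\le2^iJ(\delta)$, (12) gives $\|Y_i\|_{3p}\le C2^i\delta^{2k+2}$. Splitting $\mathcal F$ into the corresponding shells gives

$$\sup_g\{\bar U(g)-D(g)/8\}\le Y_0+\sum_{i\ge1}\left(Y_i-4^{i-1}\delta^{2k+2}/8\right)_+.$$

For $y\ge0$ and $x>0$ we have $(y-x)_+\le y^3/x^2$. The $i$th summand therefore has $L_p$ norm at most $C2^{-i}\delta^{2k+2}$, and $\|S\|_p\le C\delta^{2k+2}$.

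Combining this with (7), (10), (11) and $|f-\beta|\le\eta$, we obtain

$$\left\|\langle(\hat\beta-\beta)^{2k+2}\rangle\right\|_p\le C\{\delta^{2k+2}+\langle\eta^2(\nu+\eta)^{2k}\rangle\}.$$

Take the infimum over $f$. The inequality $\langle h^2\rangle\le\langle h^{2k+2}\rangle^{1/(k+1)}$ and Jensen's inequality finish the proof. ∎

### B. Proof of Theorem 2

At a voxel with $\beta_v=0$ or $|\beta_v|>2\rho$, a sign error forces $|\hat\beta_v-\beta_v|>\rho$. The proportion of sign errors is therefore at most $\pi_\rho+\rho^{-2}\langle(\hat\beta-\beta)^2\rangle$. Apply Markov's inequality and Theorem 1. ∎

### C. Proof of Theorem 3

**Upper bound.** Suppose $\log\mathcal N(\varepsilon)\le C\varepsilon^{-\gamma}$ with $0<\gamma<2$. Then $J(\delta)\le\delta+C\delta^{1-\gamma/2}$, so

$$\psi_k(\mathcal F,N)\le CN^{-2/(4k+2+\gamma)}\qquad(N\ge1).\tag{13}$$

Let $\mathcal F$ be the logistic networks, of any width, that belong to $2\mathcal H^s$. The supremum-norm entropy of this ball is at most $C\varepsilon^{-K/s}$ [16, Theorem 2.7.1]. Thus (13) holds with $\gamma=K/s$.

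Every $\beta\in\mathcal H^s$ is a uniform limit of members of $\mathcal F$. Indeed, a slight dilation about the center of the cube, followed by mollification, approximates $\beta$ by smooth members of $\mathcal H^s$. Logistic networks approximate any smooth function together with its derivatives up to order $\lceil s\rceil$ [14, Theorem 4.1]. Under (2), the infimum in $\mathcal E$ is therefore zero.

Take $t=\tau(1+\log V)$, so that $\nu^2\le C\Lambda/M$. Theorem 1 gives

$$E\langle(\hat\beta-\beta)^2\rangle\le CN^{-2s/(2ns+K)}\le C\Lambda r_k.$$

If $N<1$, the first inequality follows directly from boundedness. Theorem 1 with $k=0$, applied to the first group alone, gives the alternative bound $C(r_0+A^2)$. Choose the better of the two estimators.

The lower bound needs two lemmas.

**Lemma 2.** *For $\ell\ge2k+1$, let $\mathcal A_+$ and $\mathcal A_-$ be the sets of vectors in $\mathbb R^\ell$ with all but at most $k$ coordinates equal to $1$ and to $-1$, respectively. There are finitely supported probability measures $\Pi_\pm$ on $\mathcal A_\pm$ whose mixed moments of total degree at most $2k$ agree.*

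*Proof.* For $k=0$ use point masses. For $k\ge1$, let $\Phi$ be the vector of nonconstant monomial symmetric polynomials of degree at most $2k$. It suffices to show that the convex hulls of $\Phi(\mathcal A_+)$ and $\Phi(\mathcal A_-)$ meet. Averaging the resulting measures over coordinate permutations then matches all the required moments.

Suppose the hulls are disjoint. Separation in finite dimension gives a nonzero symmetric polynomial $P$, of degree at most $2k$, that is nonnegative on $\mathcal A_+$ and nonpositive on $\mathcal A_-$.

Let $(\lambda_1,\dots,\lambda_\ell)$ be the lexicographically largest exponent in $P$. By symmetry it is nonincreasing. Let $j\le k$ be the number of its entries that are at least two, and put $k'=k-j$. Let $P_1(\mu_{j+1},\dots,\mu_\ell)$ be the coefficient of $\mu_1^{\lambda_1}\cdots\mu_j^{\lambda_j}$ in $P$. It is nonzero and symmetric, with degree at most $2k'$. By lexicographic maximality its degree in $\mu_{j+1}$ is at most one. By symmetry it is multilinear.

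Divide $P$ by $\mu_1^{\lambda_1}$ and let $\mu_1\to+\infty$. Repeat this for $\mu_2,\dots,\mu_j$ in turn. The limit shows that $P_1\ge0$ whenever all but at most $k'$ of its arguments equal $1$. Likewise, $P_1\le0$ whenever all but at most $k'$ equal $-1$.

A multilinear polynomial of one sign on $\mathbb R^{k'}$ is constant. Hence the Taylor expansions of $P_1$ at $\mathbf 1$ and at $-\mathbf 1$ have no terms of degrees $1,\dots,k'$. The derivative of $x\mapsto P_1(x,\dots,x)$ thus has zeros of order at least $k'$ at both $1$ and $-1$. Its degree is less than $2k'$, so it vanishes identically.

A symmetric multilinear polynomial is a linear combination of the $e_i$, and so is determined by its diagonal. Therefore $P_1$ is constant. It is both nonnegative and nonpositive, so it is zero, a contradiction. ∎

**Lemma 3.** *Let two probability measures on the ball of radius $x\le1$ in $\mathbb R^M$ have equal moments through degree $2k$. Their convolutions $P_\pm$ with $N(0,I_M)$ satisfy $\chi^2(P_+,P_-)\le C_kx^{4k+2}$.*

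*Proof.* Translate both measures so that the second has mean zero. Their supports now lie in the ball of radius $2x$, and their moments still agree. Let $\zeta$ be their difference. By Jensen's inequality, the density of $P_-$ relative to $N(0,I_M)$ is at least $e^{-2x^2}$. Consequently,

$$\chi^2(P_+,P_-)\le e^{2x^2}\iint e^{\theta^\top\theta'}\,\zeta(d\theta)\zeta(d\theta')\le4e^2\sum_{i\ge2k+1}\frac{(4x^2)^i}{i!}\le C_kx^{4k+2}.$$

The middle step holds because the terms of order at most $2k$ in the exponential series integrate to zero. ∎

**Lower bound.** Put $h_0=(M^nV)^{-1/(2ns+K)}$. The assumptions $V\ge M$ and $s>K/2$ imply

$$V^{-1/K}\le h_0\le1,\qquad h_0^{2s}=r_k\le1/M.$$

Round $h_0$ up to a multiple $h$ of $V^{-1/K}$, so that $h_0\le h\le\min(2h_0,1)$. Choose $\lfloor1/h\rfloor^K$ disjoint grid-aligned cubes of side $h$. Each contains $Vh^K$ voxels.

In cube $l$ place a rescaled copy $\theta_l$ of a fixed smooth nonnegative bump, supported in the interior of the cube. Its maximum is $\theta_*=c_1\min(A,h^s)$, attained throughout the closed central cube of side $h/2$. That central cube contains at least a fraction $3^{-K}$ of the voxels of cube $l$. For small $c_1$, every function

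$$\beta_\omega=\sum_l\omega_l\theta_l,\qquad\omega_l\in\{-1,1\},$$

belongs to $\mathcal H^s$. Set the other main effects to zero.

Given $\omega$, we put a prior on the individual effects. Use Lemma 2 with $\ell=n$. Independently at each voxel $v$ of cube $l$, draw $\mu_v\sim\Pi_{\omega_l}$, and for subject $m$ in group $j$ set

$$\alpha_m^*(d_v)=x_{mq}\theta_l(d_v)(\mu_{jv}-\omega_l).$$

Set the individual effects to zero at the remaining voxels. Then $b_{jv}=\theta_l(d_v)(\mu_{jv}-\omega_l)$. Condition (2) holds, and $|b_{jv}|\le A$ for small $c_1$.

Take standard Gaussian errors. Given $\mu_v$, the mean of subject $m$ is $x_{mq}\theta_l(d_v)\mu_{jv}$. The mean vector is thus the same linear function of $\mu_v$ under both signs. Its norm is at most $C\sqrt M\theta_*\le1$. By Lemma 3, changing $\omega_l$ produces a $\chi^2$ divergence of at most $C(M\theta_*^2)^n$ at each voxel of cube $l$, and none elsewhere. The sum of these divergences is at most

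$$CVh^K(M\theta_*^2)^n\le Cc_1^{2n}VM^nh_0^{2ns+K}=Cc_1^{2n}.$$

Given $\omega$, the voxels are independent under the prior. For small $c_1$, the data distributions of neighboring sign vectors are therefore within total variation distance $1/2$.

For any estimate, its summed squared errors on cube $l$ against $\theta_l$ and against $-\theta_l$ add to at least $2\sum_v\theta_l(d_v)^2$. Averaging over uniform $\omega$, as in Assouad's lemma, gives

$$\mathcal R\ge\frac1{2V}\sum_l\sum_v\theta_l(d_v)^2\ge c\theta_*^2\ge c\min(A^2,r_k).$$

Now repeat the argument with $\alpha^*=0$, $h_0=(MV)^{-1/(2s+K)}$ and $\theta_*=c_1h^s$, using Lemma 3 with $k=0$. This gives $\mathcal R\ge cr_0$. Together the two bounds prove the theorem. ∎

**The remark after Theorem 3.** For the piecewise class, use sums of $L$ terms, each the product of a network in $2\mathcal H^s$ and $L$ logistic units. Logistic units converge to half-space indicators on the voxels, so the approximation term remains zero. Each unit adds at most $C\log(C/\varepsilon)$ to the entropy, as shown in Section D. Hence (13) still applies.

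For the statement about subjects, use Lemma 2 with $\ell=M$ and replace $\mu_{jv}$ by $\mu_{mv}$. At most $k$ subjects are then affected at each voxel. The remaining steps hold with constants depending on $M$ and $X$.

### D. Proof of Corollary 4

Approximate $\beta$ on the voxels, as closely as desired, by a member of $\bigcup_R\mathcal F_R$. Following Maurey's argument [3], keep its bias and sample $R$ of its units with probabilities proportional to their absolute output weights. The resulting unbiased average lies in $\mathcal F_R$. At each voxel its sampling error is a mean of $R$ independent centered variables bounded by $2B$. Its moment of order $2i$ is thus at most $C_iR^{-i}$. It follows that

$$\inf_{f\in\mathcal F_R}\langle\eta(f)^2\{\nu+\eta(f)\}^{2k}\rangle\le C(\nu^{2k}/R+R^{-k-1}).$$

This gives the first two terms.

A logistic unit is a monotone transform of an affine function. Such units form a VC-subgraph class, with uniform covering numbers at most $(C/\varepsilon)^C$ for $\varepsilon\le1$ [16, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. Covering the $R$ units and the $\ell_1$ ball of output weights gives $\log\mathcal N(\varepsilon)\le CR\log(e+1/\varepsilon)$. Hence $J(\delta)\le C\delta\sqrt{R\log(e+1/\delta)}$. The solution in Definition 1 satisfies $\delta\ge N^{-1/(4k+2)}$, so

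$$\psi_k(\mathcal F_R,N)\le C(R\log N/N)^{1/(2k+1)}.$$

Finally, each logistic unit is a mixture of half-space indicators. On the voxels, $\mathcal F_R$ therefore lies in $B$ times their symmetric convex hull. Half-spaces cut out $O(i^K)$ subsets of any $i$ points. Haussler's packing lemma [11, Lemma 5.14] then bounds their uniform $L_2$ covering numbers by $C\varepsilon^{-2K}$ for $\varepsilon\le1$.

A uniformly bounded class with covering numbers $O(\varepsilon^{-u})$ has a convex hull with entropy $O(\varepsilon^{-2u/(u+2)})$ [16, Theorem 2.6.9]. Thus (13) applies with $\gamma=2K/(K+1)$, uniformly in $R$. This gives the second entry of the minimum. ∎
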